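\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\sU}{\mathsf U}
\newcommand{\sX}{\mathsf X}
\newcommand{\sK}{\mathsf K}
\newcommand{\sC}{\mathsf C}
\newcommand{\sV}{\mathsf V}
\newcommand{\sH}{\mathsf H}
\newcommand{\sP}{\mathsf P}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\bn}{{\bm n}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{RandONets at the optimal rate: one weight distribution for all holomorphic operators, and the exact cost of Gaussian weights}
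\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Projection-based Operator Networks (RandONets) learn operators with a shallow branch and a shallow trunk whose hidden weights are sampled once and then frozen. Their universal approximation theorem gives no rate. Here, we determine the best convergence exponents of this architecture on holomorphic operators, in the uniform norm. (a) For every smooth non-polynomial activation, we construct one weight distribution under which, almost surely, RandONets are universal and approximate all bounded holomorphic operators with error $O(M^{-s+\epsilon}+N^{-\beta/d'+\epsilon}+m^{-s})$. In this bound, $M$, $N$ and $m$ count branch neurons, trunk neurons and sensors, $s$ is the recovery rate of the inputs, and the outputs have smoothness $\beta$ in $d'$ variables. The distribution does not depend on the operator, the input set, $s$, $\beta$ or $\epsilon$. On H\"older balls, no frozen features of any kind have better exponents. (b) For random Fourier branches with Gaussian weights and fine sensor grids, we find the exact exponent, which is strictly smaller. For isotropic weights and operators on continuous functions it is $2s^2/(2s+1)$ when $s>1/2$, and no choice of bandwidths improves it.
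\end{abstract}

\section{Introduction}

Operator learning aims to replace a map between function spaces, such as the solution map or the right-hand side of a differential equation, by a surrogate that is cheap to evaluate. The branch--trunk construction of Chen and Chen \cite{CC} and its deep version, DeepONet \cite{Lu}, are standard tools for this task. Fabiani, Kevrekidis, Siettos and Yannacopoulos \cite{FKSY} proposed to keep both networks shallow and to draw their hidden weights at random. Training the resulting RandONet is a linear least-squares problem. Their main theorem states that RandONets approximate continuous operators uniformly on compact sets. It leaves open how many neurons are needed, and whether sampling the features costs anything compared with designing them.

Several quantitative results are available for related models. Following Rahimi and Recht \cite{RR}, Lanthaler and Nelsen \cite{LN}, Neufeld and Schmocker \cite{NS}, and Liao, Needell and Schaeffer \cite{LNS} obtained bounds of Monte Carlo type, of order $M^{-1/2}$ for $M$ features. The work \cite{NS} also contains a general universality theorem. Sonoda et al.\ \cite{Son} proved the rate $M^{-1/2}$ uniformly on compact subsets of a Hilbert space, for Barron-type targets and a distribution that depends on the target. Nguyen and M\"ucke \cite{NM} obtained statistical rates under source conditions. Faster approximation rates are known in mean square for balls of a reproducing kernel Hilbert space, with leverage-score sampling \cite{Bach}. They are also known for functions of finitely many variables \cite{Fab,FW,MY}, but the constants or exponents in those results depend on the dimension. For a branch network, the dimension is the number of sensors, which must grow with the accuracy.

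An algebraic rate requires some structure, since finitely differentiable operators suffer from a curse of parametric complexity \cite{LS}. The usual assumption is holomorphy; see the survey \cite{SWZ}. It gives algebraic rates for polynomial surrogates and for deep networks with specially constructed weights \cite{HSZ,ADM}. Li and Zhang \cite{LZ}, sharpening a theorem of Cohen and DeVore \cite{CD}, showed that holomorphic maps preserve the decay exponent of Kolmogorov widths. Their theorem concerns the best linear space for the outputs, and it does not involve sampled features.

Here, we show that shallow networks with i.i.d.\ hidden weights attain the best exponents available to \emph{any} frozen features (Theorem~\ref{thm:main}). The exponent in $M$ grows without bound with the smoothness of the inputs, the error is uniform, and one sample of weights serves all input sets and operators. We then turn to the random Fourier branch with Gaussian weights used in \cite{FKSY}. We determine its exact exponent on fine sensor grids and find that it is not optimal (Theorem~\ref{thm:gauss}). The loss tends to zero when white noise is replaced by increasingly smooth Gaussian fields. We are not aware of earlier results of either kind.

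Section~\ref{sec:problem} defines the operator classes and the error. Sections~\ref{sec:pre} and~\ref{sec:hol} collect the preliminaries. Section~\ref{sec:opt} proves the optimal rates, passing from monomials to functionals and then to operators, and Section~\ref{sec:gauss} treats Gaussian weights. Section~\ref{sec:cases} applies the results to benchmark operators, and Section~\ref{sec:concl} discusses their limits.

\section{Description of the problem}\label{sec:problem}

Let $\sK_1$ be a compact metric space and let $\sK_2\subset[-1,1]^{d'}$ be compact. Let $\sX$ be a real Banach space continuously embedded in $\sC(\sK_1)$, with norm $\|\cdot\|$, and let $\sU\subset\sX$ be compact. The setting of \cite{FKSY} is $\sX=\sC(\sK_1)$; stronger norms allow for differential operators. A RandONet has branch and trunk features
\[
B_i(u)=\varphi^{br}(\bm\omega^{br}_i\cdot\bm u+b^{br}_i),\qquad
T_k(\bm y)=\varphi^{tr}(\bm\omega^{tr}_k\cdot\bm y+b^{tr}_k),
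\]
where $\bm u$ lists the values of $u$ at no more than $m$ sensors. Within each network, the pairs $(\bm\omega,b)$ are i.i.d. Only the matrix $W=(w_{ki})$ is fitted, so the error for an operator $\cF:\sU\to\sC(\sK_2)$ is
\begin{equation}\label{eq:err}
\cE_{M,N,m}(\cF)=\inf_{W\in\R^{N\times M}}\ \sup_{u\in\sU,\ \bm y\in\sK_2}\Big|\cF(u)(\bm y)-\sum_{k=1}^N\sum_{i=1}^Mw_{ki}B_i(u)T_k(\bm y)\Big|.
\end{equation}

\paragraph{Sensors.}
A \emph{sampling scheme} is a sequence of linear maps $R_l:\sX\to\sX$, $l\ge0$, where $R_lu$ depends on at most $2^l$ fixed point values of $u$. It \emph{resolves} $\sU$ if $\sup_{u\in\sU}\|u-R_lu\|\to0$. It has \emph{rate} $s>0$ on $\sU$ if this supremum is $O(2^{-sl})$. For $\sX=\sC(\sK_1)$, partitions of unity on finer and finer nets give one scheme that resolves every compact $\sU$, by equicontinuity.

\paragraph{Operators.}
For $r>0$, let $\sU_r$ be the open $r$-neighbourhood of $\sU$ in the complexification of $\sX$. We write $\sH(\sU,r)$ for the holomorphic functionals $f:\sU_r\to\C$ with $|f|\le1$. For $\beta=k+\theta$, with $k$ an integer and $0<\theta\le1$, the space $\Lip^\beta$ consists of the functions whose derivatives of order $k$ are $\theta$-H\"older.

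\begin{definition}
The class $\sH^\beta(\sU,r)$ consists of the holomorphic maps $\cF:\sU_r\to\sC([-1,1]^{d'};\C)$, bounded by $1$, such that $\cF(u)$ is real and $\|\cF(u)\|_{\Lip^\beta}\le1$ for every $u\in\sU$.
\end{definition}

The set $\sU$ need not be convex, and $r$ may be arbitrarily small.

\paragraph{The periodic setting.}
The lower bounds and the results on Gaussian weights concern the following case. The set $\sK_1$ is the $d$-dimensional torus, $\sK_2=[-1,1]^{d'}$, $\sX=\sC^\gamma$ for an integer $\gamma\ge0$, and $\sU$ is the closed unit ball of $\Lip^\alpha$ with $\alpha>\gamma$. We put
\[
s=(\alpha-\gamma)/d .
\]
Let $e_1,e_2,\dots$ be the real trigonometric basis, orthonormal for the normalized measure and ordered by the maximum norm of the frequency. Level $0$ is the constant. Level $l\ge1$ contains the frequencies of maximum norm in $[2^{l-1},2^l)$, so its indices satisfy $j\asymp2^{dl}$. Let $\Pi_l$ be the orthogonal projection onto level $l$. Let $I_m$ be trigonometric interpolation on the uniform grid of $m=(2n+1)^d$ points.

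We use the following classical facts; see \cite{Tim}. By Bernstein's inequality, every $v\in\spn(e_1,\dots,e_n)$ satisfies
\begin{equation}\label{eq:bern}
\|v\|_{\Lip^\alpha}\le Cn^{\alpha/d}\|v\|_\infty,\qquad
\|v\|\le Cn^{\gamma/d}\|v\|_\infty,\qquad
\|v\|_\infty\le2\max_{\mathsf G_n}|v|,
\end{equation}
where $\mathsf G_n$ is a fixed grid of at most $Cn$ points. Jackson's theorem and the logarithmic bounds on Lebesgue constants give, for $u\in\sU$,
\begin{equation}\label{eq:jack}
\|u-I_mu\|\le Cm^{-s}\log^d(2m),\qquad
\|\Pi_lI_mu\|_\infty\le C(l+1)^{2d}2^{-\alpha l}.
\end{equation}
For the second bound, note that $\Pi_lI_mu=0$ unless $2^{dl}\le Cm$. In that case $I_mu$ is within $C(l+1)^d2^{-\alpha l}$ of a polynomial annihilated by $\Pi_l$. In particular, trigonometric interpolation is a sampling scheme with every rate below $s$, for all $\alpha$ at once.

\section{Methods}

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $M$, $N$, $m$ or the particular target in the class.

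\subsection{Preliminaries on RandONets and random matrices}\label{sec:pre}

The universal approximation theorem of \cite{FKSY} asserts, in our notation, that for a continuous $\cF$ on a compact $\sU\subset\sC(\sK_1)$ and $\epsilon>0$, there are $M,N,m$ with $\cE_{M,N,m}(\cF)<\epsilon$ with high probability. Some non-degeneracy of the activations and of the weight distribution is implicit in that statement. We specify both below and do not use the theorem in our proofs.

For Gaussian weights we need the following matrix inequality.

\begin{theorem}[Intrinsic matrix Bernstein inequality {\cite[Theorem 7.7.1]{Tropp}}]\label{thm:tropp}
Let $X_1,\dots,X_n$ be independent, centred, symmetric random matrices with $\lambda_{\max}(X_i)\le1$ and $\sum_i\E X_i^2\preceq V$. Put $v=\|V\|$. For $t\ge\sqrt v+1/3$,
\[
\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{t^2/2}{v+t/3}\Big).
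\]
\end{theorem}

We also use two Gaussian facts. The orthonormal Hermite polynomials satisfy $\|h_\nu\|_{L^{2p}}^2\le(2p-1)^{|\nu|}$ for $p\ge1$, by hypercontractivity \cite{Jan}. The smallest singular value of an $M\times4M$ standard Gaussian matrix is at least $\sqrt M/2$ with probability at least $1-e^{-M/8}$ \cite{DS}.

\subsection{Preliminaries on holomorphic functionals}\label{sec:hol}

We split an input into finitely many coarse levels, the \emph{head}, and a small \emph{tail}. In the head we use a Fourier series, after multiplying by a cutoff of Ehrenpreis--H\"ormander type \cite{Hor}. In the tail we expand block by block, as Li and Zhang \cite{LZ} do.

Let $\sV_0,\sV_1,\dots$ be finite-dimensional subspaces of $\sX$ with fixed bases. Fix $C_0,\sigma>0$ and $0<\delta<\sigma/3$. We call $z=(z_0,\dots,z_\ell)$, with $z_l\in\sV_l$, \emph{admissible} if
\[
\|z_l\|\le C_02^{-\sigma l}\ \text{ for all } l,\qquad \dist\Big(\sum_lz_l,\sU\Big)\le r/4 .
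\]
Take any $l_0$ with $C_0\le2^{\delta l_0}$ and $\sum_{l>l_0}2^{1-\delta l}\le r/4$, and let $\ell>l_0$. The head $h\in\R^{D_0}$ lists the coordinates of $z_0,\dots,z_{l_0}$, and the tail is $z'=(z_l)_{l>l_0}$. Admissible tails lie in the complex domain
\[
\sP=\{z':\ z_l\in\sV_l+\ii\sV_l,\ \ \|z_l\|<2^{1-\delta l}\ \text{ for } l_0<l\le\ell\}.
\]
For a vector of degrees $\bn=(n_l)_{l>l_0}$, put $[\bn]=\sum_lln_l$. Then
\begin{equation}\label{eq:part}
\sum_\bn2^{-\delta[\bn]}\le\prod_{l\ge1}(1-2^{-\delta l})^{-1}=:C_\delta<\infty .
\end{equation}

\begin{prop}[Head--tail expansion]\label{prop:hol}
(i) Let $\Phi$ be an entire function on $\C^{D_0}$. There is a constant $K$, independent of $\ell$, with the following property. For every integer $k\ge1$, there are a set $\Xi\subset\R^{D_0}$ of at most $Kk^{D_0}$ vectors of length at most $Kk$, and linear maps $f\mapsto f_\xi$, $\xi\in\Xi$. For $f\in\sH(\sU,r)$, each $f_\xi$ is holomorphic and bounded by $K$ on $\sP$, and
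\[
\Big|\Phi(h)f\Big(\sum_lz_l\Big)-\sum_{\xi\in\Xi}e^{\ii\xi\cdot h}f_\xi(z')\Big|\le K2^{-k}\qquad\text{for all admissible } z.
\]
(ii) Let $G$ be holomorphic on $\sP$ with $|G|\le A$. Let $G_\bn$ be the part of its Taylor series that is homogeneous of degree $n_l$ in each $z_l$, and put $G^\Theta=\sum_{[\bn]\le\Theta}G_\bn$. Then, for all complex $z'$,
\begin{equation}\label{eq:cauchy}
|G_\bn(z')|\le A\prod_l\big(2^{\delta l}\|z_l\|\big)^{n_l}.
\end{equation}
On admissible tails, $|G-G^\Theta|\le C_\delta A\,2^{-(\sigma-3\delta)\Theta}$.
\end{prop}

\begin{proof}
(i) Admissible heads lie in the compact set $\mathsf Q$ of real heads that satisfy $\|z_l\|\le C_0$ for $l\le l_0$ and $\dist(\sum_{l\le l_0}z_l,\sU)\le r/2$. Choose $r_0>0$ so that a complex perturbation of $h$ of maximum norm at most $4r_0$ moves $\sum_{l\le l_0}z_l$ by less than $r/4$. For such perturbations of points of $\mathsf Q$, and for $z'\in\sP$, the function $g(h,z')=\Phi(h)f(\sum_lz_l)$ is holomorphic and bounded by a constant.

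Let $\chi$ be the indicator of $\mathsf Q+[-r_0,r_0]^{D_0}$, convolved $k+1$ times with the uniform density on the centred cube of half-width $r_0/(k+1)$. Then $\chi=1$ on $\mathsf Q$, its support lies in $\mathsf Q+[-2r_0,2r_0]^{D_0}$, and $|\partial_j^q\chi|\le((k+1)/r_0)^q$ for $0\le q\le k$. On this support, Cauchy's estimate gives $|\partial_j^qg|\le C(k/r_0)^q$ for $q\le k$. By Leibniz's rule, $|\partial_j^k(\chi g)|\le C(3k/r_0)^k$.

Expand $\chi g$ in a Fourier series in $h$ on a fixed cube whose interior contains the support. The coefficients $f_\xi(z')$ are linear in $f$ and holomorphic in $z'$. Integration by parts gives
\[
|f_\xi|\le C\min\Big\{1,\Big(\frac{3k}{r_0|\xi|_\infty}\Big)^k\Big\}.
\]
Let $\Xi$ consist of the lattice frequencies with $|\xi|_\infty\le12k/r_0$. For $k>D_0$, summing over dyadic shells bounds the omitted terms by $Ck^{D_0}4^{-k}\le K2^{-k}$. The cases $k\le D_0$ follow by enlarging $K$.

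(ii) Cauchy's estimate for $(\zeta_l)\mapsto G((\zeta_lz_l)_l)$ gives \eqref{eq:cauchy} when $\|z_l\|=2^{-\delta l}$, and homogeneity gives it in general. The Taylor series of the same function shows that $G=\sum_\bn G_\bn$ on $\sP$. On admissible tails, $|G_\bn|\le A2^{-(\sigma-2\delta)[\bn]}$, because $C_0\le2^{\delta l}$ for $l>l_0$. Sum over $[\bn]>\Theta$ and use \eqref{eq:part}.
\end{proof}

We also record a consequence of the Schwarz lemma:
\begin{equation}\label{eq:lip}
|f(u)-f(v)|\le2\|u-v\|/r\qquad\text{for } f\in\sH(\sU,r),\ u\in\sU,\ \|u-v\|<r .
\end{equation}

\subsection{RandONets with optimal convergence rates}\label{sec:opt}

\subsubsection{Construction of the weight distribution}

\begin{definition}[Regular bias]
Let $\varphi:\R\to\R$ be continuous. A point $b$ is \emph{regular} if $\varphi$ is infinitely differentiable near $b$ and $\varphi^{(k)}(b)\ne0$ for all $k\ge0$.
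\end{definition}

If $\varphi$ is smooth and non-polynomial on some open interval, a regular point exists by the theorem of Corominas and Sunyer Balaguer; see \cite{Pin}. If $\varphi$ is real analytic and not a polynomial, as are $\tanh$ and $\cos$, all but countably many points are regular. In Section~\ref{sec:opt}, the biases of each network follow any fixed distribution concentrated on regular points. For analytic non-polynomial activations, every non-atomic distribution qualifies.

That neurons with small weights reproduce polynomials is a classical idea \cite{Mha,Pin}; see also \cite{dBR} for exponentials and \cite{Fab} for random networks. We need an anisotropic version in infinitely many variables, which spends one random neuron per monomial.

\begin{prop}[Random neurons reproduce monomials]\label{prop:flat}
Let $(\kappa_j)$ be a finite or countable family of positive numbers with $\sum_j4^{-\kappa_j}<\infty$. Given $\Theta>0$, let $\Lambda$ be the finite set of multi-indices $\nu$ with $\kappa\cdot\nu\le\Theta$. Let $b_1,\dots,b_{|\Lambda|}$ be i.i.d.\ regular biases, and let $g_{ij}$ be independent of them and i.i.d.\ uniform on $[-1,1]$. For all $R,\eta>0$ and every sufficiently small $t>0$, the following holds with probability at least $1/2$. Each monomial $x^\nu$, $\nu\in\Lambda$, is within $\eta$, uniformly on $\{\|x\|_\infty\le R\}$, of a linear combination of the functions
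\[
\varphi\Big(b_i+\sum_jt^{\kappa_j}g_{ij}x_j\Big),\qquad i=1,\dots,|\Lambda| .
\]
\end{prop}

\begin{proof}
Fix a realization. Let $\kappa_*=\min_j\kappa_j$, and choose $k$ with $(k+1)\kappa_*>\Theta$. Every $\nu\in\Lambda$ then has $|\nu|\le k$. As $t\to0$, the sum inside $\varphi$ is $O(t^{\kappa_*})$, uniformly in $x$. By Taylor's formula, the $i$th function equals
\[
\sum_{|\nu|\le k}\varphi^{(|\nu|)}(b_i)\,g_i^\nu\,\frac{t^{\kappa\cdot\nu}x^\nu}{\nu!}+o(t^\Theta).
\]
We have $\sum_{|\nu|\le k}4^{-\kappa\cdot\nu}<\infty$. By dominated convergence, the terms with $\kappa\cdot\nu>\Theta$ therefore also add up to $o(t^\Theta)$, uniformly in $x$.

Consider the square matrix $V=(\varphi^{(|\nu|)}(b_i)g_i^\nu)_{i,\,\nu\in\Lambda}$, which does not depend on $t$. Given the biases, $\det V$ is a polynomial in finitely many $g_{ij}$. Distinct permutations contribute distinct monomials, with nonzero coefficients. Hence $V$ is almost surely invertible. Applying $V^{-1}$ and multiplying row $\nu$ by $\nu!\,t^{-\kappa\cdot\nu}$ gives $x^\nu+o(1)$. The error thus tends to zero almost surely, and so in probability.
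\end{proof}

Fix a sampling scheme. Put $R_{-1}=0$ and $\Delta_l=R_l-R_{l-1}$. The range $\sV_l$ of $\Delta_l$ has dimension at most $2^{l+1}$. Choose an Auerbach basis of $\sV_l$, so that the basis vectors and the coordinate functionals have norm one. Let $x_l(u)\in\R^{2^{l+1}}$ be the coordinate vector of $\Delta_lu$, padded with zeros. It is linear in the sensor values, and $\|x_l(u)\|_\infty\le\|\Delta_lu\|$.

\begin{definition}[Multiscale distribution]\label{def:law}
Each neuron independently draws a \emph{type} $j\ge1$ with probability $1/(j(j+1))$, a regular bias $b$, and independent uniform variables on $[-1,1]$, collected in vectors $g_l$ or $g$.
\begin{itemize}
\item With a budget of $m=2^{\ell+1}$ sensors, a branch neuron of type $j$ is
\[
\varphi^{br}\Big(b+\sum_{l\le\ell}t_j^{\kappa_{j,l}}\,g_l\cdot x_l(u)\Big),\qquad
\kappa_{j,l}=\begin{cases}1/j,&2^l\le\sqrt j,\\ l,&2^l>\sqrt j.\end{cases}
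\]
The number $t_j$ is supplied by Proposition~\ref{prop:flat}, applied with $2^{l+1}$ copies of $\kappa_{j,l}$ for every $l\ge0$, and with $\Theta=j+\sqrt j$, $R=j$, $\eta=2^{-j^2}$. We call the corresponding index set $\Lambda_j$.
\item A trunk neuron of type $j$ is $\varphi^{tr}(b+t_j'\,g\cdot\bm y)$. The number $t_j'$ is supplied by Proposition~\ref{prop:flat} with $\kappa_1=\dots=\kappa_{d'}=1$, $\Theta=2^j$, $R=1$ and $\eta=\exp(-4^j)$.
\end{itemize}
\end{definition}

This is a RandONet with i.i.d.\ hidden parameters. Their distribution depends only on the activations, the bias distributions, $d'$ and the sampling scheme. We use the same infinite sample for all $M,N,m$.

We next count the monomials. The levels with $2^l\le\sqrt j$ contain at most $4\sqrt j$ variables, and each has exponent at most $2j^2$ in $\Lambda_j$. A generating function for the other levels gives, for every $\delta>0$,
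\[
|\Lambda_j|\le(2j^2+1)^{4\sqrt j}\;2^{(1+\delta)(j+\sqrt j)}\prod_{l\ge1}\big(1-2^{-(1+\delta)l}\big)^{-2^{l+1}} .
\]
The product converges. Consequently,
\begin{equation}\label{eq:Mj}
M_j:=2j^2(j+1)|\Lambda_j|\le2^{j+o(j)},\qquad N_j:=2j^2(j+1)\binom{2^j+d'}{d'}\le2^{d'j+o(j)} .
\end{equation}

Among the first $M_j$ branch neurons, the expected number of type $j$ is $2j|\Lambda_j|$. By Chernoff's bound, they contain $j$ disjoint groups of $|\Lambda_j|$ neurons of that type, except with probability $e^{-j/4}$. Given the types, the probability that the conclusion of Proposition~\ref{prop:flat} fails for all these groups is at most $2^{-j}$. The same argument applies to the trunk. By the Borel--Cantelli lemma, the following event has probability one.

\medskip
\noindent\textbf{The event $\Omega_0$.} For all large $j$, the first $M_j$ branch neurons reproduce every monomial of $\Lambda_j$ within $2^{-j^2}$ on $\{\|x\|_\infty\le j\}$, and the first $N_j$ trunk neurons reproduce every monomial of degree at most $2^j$ within $\exp(-4^j)$ on $[-1,1]^{d'}$.
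\medskip

This event does not involve $\sU$ or $\cF$. It covers all $m$, since a finite sensor budget amounts to setting $x_l=0$ for $l>\ell$.

\subsubsection{Rates for functionals and operators}

\begin{prop}[Optimal rate for functionals]\label{prop:func}
Suppose that $\Omega_0$ occurs and that the scheme has rate $s$ on $\sU$. For all $r,\epsilon>0$ there is a constant $C$ such that, for all $M$ and $m$, some linear map $\cA$ into the complex span of $B_1,\dots,B_M$ satisfies
\[
\sup_{\sU}|f-\cA f|\le C(M^{-s+\epsilon}+m^{-s})\qquad\text{for all } f\in\sH(\sU,r).
\]
\end{prop}

\begin{proof}
If $M$ or $m$ is below a fixed threshold, take $\cA=0$ and enlarge $C$. Otherwise, $z=(\Delta_lu)_{l\le\ell}$ is admissible with $\sigma=s$ for every $u\in\sU$. Its sum is $R_\ell u$, and \eqref{eq:lip} gives $|f(u)-f(R_\ell u)|\le Cm^{-s}$. Let $j$ be the largest integer with $M_j\le M$.

(a) \emph{A polynomial approximation.} Fix a small $\delta$. Apply Proposition~\ref{prop:hol}(i) with $\Phi=1$ and $k=\lceil sj\rceil$, and then part (ii) to each $f_\xi$ with $\Theta=j$. Since $|\xi\cdot h|\le Cj$, there is an integer $K'$, independent of $j$, such that the Taylor polynomial $p_\xi$ of $e^{\ii\xi\cdot h}$ of degree $K'j$ has error at most $2^{-sj}$ on admissible heads. The polynomial $P_f=\sum_{\xi\in\Xi}p_\xi f_\xi^\Theta$ in the coordinates $x_0,\dots,x_\ell$ depends linearly on $f$, and
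\[
|f(R_\ell u)-P_f(x(u))|\le Cj^{D_0}2^{-(s-3\delta)j}.
\]

(b) \emph{Its monomials lie in $\Lambda_j$.} For large $j$, we have $\kappa_{j,l}=1/j$ on the head and $\kappa_{j,l}\le l$ on the tail. Each monomial of $P_f$ thus has weight at most $K'+j\le j+\sqrt j$.

(c) \emph{Replacing monomials by neurons.} If all complex coordinates have modulus at most one, then $\|z_l\|\le2^{l+1}$ and $|p_\xi|\le e^{|\xi|_1}$. By \eqref{eq:cauchy} and \eqref{eq:part}, $|P_f|\le C^j$ on this polydisc. Cauchy's estimate bounds each coefficient of $P_f$ by $C^j$. Also, $\|x(u)\|_\infty\le C_0\le j$. Define $\cA f$ by replacing each monomial with its approximation from $\Omega_0$. This adds an error of at most $|\Lambda_j|C^j2^{-j^2}\le C2^{-sj}$.

Finally, $M<M_{j+1}\le2^{j+o(j)}$ by \eqref{eq:Mj}. The claim follows for small $\delta$.
\end{proof}

We can now prove the main result.

\begin{theorem}[RandONet universal approximation at the optimal rate]\label{thm:main}
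Let each of $\varphi^{br}$ and $\varphi^{tr}$ be continuous on $\R$, and smooth and non-polynomial on some open interval. Draw the hidden parameters as in Definition~\ref{def:law}. On one event of probability one, the following hold.
\begin{enumerate}
\item[(a)] For every compact $\sU$ resolved by the scheme and every continuous $\cF:\sU\to\sC(\sK_2)$, we have $\cE_{M,N,m}(\cF)\to0$ as $M,N,m\to\infty$.
\item[(b)] For every compact $\sU$ on which the scheme has rate $s>0$, and all $r,\beta,\epsilon>0$, there is a finite constant $C$, which may depend on the sample, such that for all $M,N,m$,
\begin{equation}\label{eq:main}
\sup_{\cF\in\sH^\beta(\sU,r)}\cE_{M,N,m}(\cF)\le C\big(M^{-s+\epsilon}+N^{-\beta/d'+\epsilon}+m^{-s}\big).
\end{equation}
\end{enumerate}
The three exponents are optimal in the following sense.
\begin{enumerate}
\item[(c)] In the periodic setting, let $B_1,\dots,B_M$ be arbitrary functions of $m$ fixed point values, and let $T_1,\dots,T_N$ be arbitrary functions on $\sK_2$. Then, with $c>0$ independent of these functions,
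\[
\sup_{\cF\in\sH^\beta(\sU,r)}\cE_{M,N,m}(\cF)\ge c\big(M^{-s}+N^{-\beta/d'}+m^{-s}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a) and (b), we work on $\Omega_0$.

(a) The coordinates of the $x_l(u)$ are continuous and uniformly bounded on $\sU$. They separate its points, because $u=\sum_l\Delta_lu$. By the Stone--Weierstrass theorem, $\cF(u)(\bm y)$ is a uniform limit of polynomials in $\bm y$ and finitely many of these coordinates. Fix one such polynomial. For large $m$ and $j$, each of its monomials is the product of a monomial of $\Lambda_j$ and a monomial in $\bm y$ of degree at most $2^j$. On $\Omega_0$, both factors are reproduced with errors that tend to zero.

(b) Tensor de la Vall\'ee Poussin means of the Chebyshev series give linear maps $\mathcal J_n$ into the polynomials of total degree at most $n$. They are uniformly bounded in the maximum norm, and $\|v-\mathcal J_nv\|_\infty\le Cn^{-\beta}\|v\|_{\Lip^\beta}$ by Jackson's theorem. By Chebyshev expansion, the monomial coefficients of $\mathcal J_nv$ have absolute sum at most $C^n\|v\|_\infty$. Take $n=2^j$, where $j$ is largest with $N_j\le N$, and replace the monomials by their trunk approximations. This gives a linear map $\mathcal T$ into the complex span of $T_1,\dots,T_N$ with
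\[
\|\mathcal Tv\|_\infty\le C\|v\|_\infty,\qquad\|v-\mathcal Tv\|_\infty\le CN^{-\beta/d'+\epsilon}\|v\|_{\Lip^\beta}.
\]
For the finitely many small $N$, take $\mathcal T=0$.

Write $\mathcal T\cF(u)=\sum_kf_k(u)T_k$, where the $f_k$ are bounded holomorphic functionals on $\sU_r$. For each $\bm y$, the functional $f^{\bm y}=\sum_kT_k(\bm y)f_k$ is bounded by $C$ on $\sU_r$. Since the map $\cA$ of Proposition~\ref{prop:func} is linear,
\[
\sum_k(\cA f_k)(u)\,T_k(\bm y)=(\cA f^{\bm y})(u).
\]
The real part of the left-hand side is a RandONet. The right-hand side is within $C(M^{-s+\epsilon}+m^{-s})$ of $\mathcal T\cF(u)(\bm y)$. This proves \eqref{eq:main}.

(c) We use the standard argument with disjoint bumps. For each $n$, rescaling a smooth bump gives functions $\psi_1,\dots,\psi_n$ with disjoint supports, and points $p_j$, such that all signed sums $\sum_j\pm\psi_j$ lie in $\sU$ and $\partial_1^\gamma\psi_j(p_j)=cn^{-s}$. The operators $\cF_j(u)(\bm y)=c'\partial_1^\gamma u(p_j)$ belong to $\sH^\beta(\sU,r)$ for a fixed $c'>0$.

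Take $n=2M$. As functions of uniformly random signs, the $\cF_j$ are orthogonal and have norm $cc'n^{-s}$. By Bessel's inequality, one of them has distance at least $cc'n^{-s}/\sqrt2$ from the span of $B_1,\dots,B_M$. This gives the term $M^{-s}$.

Take $n=m+1$. Some $\psi_j$ vanishes at all sensors, so the network cannot detect its sign. This gives the term $m^{-s}$.

Finally, take $2N$ bumps of height $cN^{-\beta/d'}$ in $\sK_2$, and let $\cF$ be constantly equal to one of their signed sums. The mean squared Euclidean distance of a random sign vector in $\R^{2N}$ from a subspace of dimension at most $N$ is at least $N$. Some sign vector therefore has distance at least $1/\sqrt2$ in the maximum norm. Evaluating at the centres of the bumps gives the term $N^{-\beta/d'}$.
\end{proof}

Some smoothness of the activation is necessary in (b). Along a segment of inputs, a ReLU branch is piecewise linear with at most $M$ breakpoints. It cannot approximate a quadratic faster than $M^{-2}$.

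\subsection{RandONets with Gaussian weights}\label{sec:gauss}

We now work in the periodic setting, on the uniform grid of $m$ sensors. Put $\hat u_j=\langle I_mu,e_j\rangle$. For $a\ge0$ and bandwidths $\lambda_i>0$, consider the branch
\begin{equation}\label{eq:rff}
B_i(u)=\cos\Big(b_i+\sum_{j\le m}\omega_{ij}\hat u_j\Big),\qquad\omega_{ij}=\lambda_i\,j^{-a}g_{ij},
\end{equation}
where the $g_{ij}$ are standard Gaussian, the $b_i$ are uniform on $[0,2\pi]$, and all are independent. For $a=0$, discrete orthogonality shows that the weights acting on the sensor values are i.i.d.\ $\mathcal N(0,\lambda_i^2/m)$. This is the random Fourier branch of \cite{FKSY}, with a free scale. For $a>0$, the weights form a smoother Gaussian field. We assume $\tau>1/2$, where
\begin{equation}\label{eq:rho}
\tau=\frac\alpha d+a,\qquad\rho=\frac{2\tau}{2\tau+1}\,s,
\end{equation}
and we write $L=\log M$.

\subsubsection{The upper bound}

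We start with a variant of Bach's ridge argument \cite{Bach}. A moment bound replaces bounded leverage scores, so the sample need not be reweighted.

\begin{prop}[Sampling under a moment bound]\label{prop:ridge}
Let $(H_\nu)$ be a countable real orthonormal system on a probability space. Let $w_\nu>0$, $p\ge2$, $0<q<2$ and $S\ge1$ satisfy $\sum_\nu w_\nu^q\|H_\nu\|_{L^{2p}}^2\le S$. For $0<\eta\le1$, put $J=(4S\eta^{-q})^{p/(p-1)}$. Let $\Psi_1,\dots,\Psi_n$ be independent copies of $\Psi=(w_\nu H_\nu)_\nu\in\ell^2$, with $n\ge CJ\log J$ for an absolute constant $C$. With probability at least $1/2$, there are linear functionals $a_i$ such that
\[
\Big\|(w_\nu c_\nu)_\nu-\sum_{i=1}^na_i(c)\Psi_i\Big\|_{\ell^2}\le\sqrt2\,\eta\,\|c\|_{\ell^2}\qquad\text{for all } c\in\ell^2 .
\]
\end{prop}

\begin{proof}
Put $\Sigma=\operatorname{diag}(w_\nu^2)$, $\hat\Sigma=n^{-1}\sum_i\Psi_i\Psi_i^T$ and $Y=(\Sigma+\eta^2)^{-1/2}\Psi$. Since $w^2/(w^2+\eta^2)\le(w/\eta)^q$, Minkowski's inequality gives $\||Y|^2\|_{L^p}\le S\eta^{-q}$. Let $Y'=Y\mathbf 1_{\{|Y|^2\le J\}}$. Then
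\[
\|\E YY^T-\E Y'Y'^T\|\le\E|Y|^2\mathbf 1_{\{|Y|^2>J\}}\le(S\eta^{-q})^pJ^{1-p}\le1/4 .
\]
The centred operators $X_i=\E Y'Y'^T-Y_i'Y_i'^T$ satisfy $X_i\preceq I$ and $\sum_i\E X_i^2\preceq nJ\,\E YY^T$. The operator $\E YY^T$ is diagonal, with entries at most one and trace at most $J$. Raising its first entry to one gives a variance bound $V$ with $\|V\|=nJ$ and $\operatorname{tr}V/\|V\|\le J+1$.

Apply Theorem~\ref{thm:tropp}, with $t=n/4$, to the compressions onto the first coordinates, and let the number of coordinates tend to infinity. We obtain $\sum_iX_i\preceq(n/4)I$, except with probability $4(J+1)e^{-n/(35J)}\le1/2$. On this event, $\E YY^T\preceq n^{-1}\sum_iY_iY_i^T+I/2$. Conjugating by $(\Sigma+\eta^2)^{1/2}$ yields $\Sigma\preceq2(\hat\Sigma+\eta^2)$.

Set $a_i(c)=n^{-1}\langle\Psi_i,(\hat\Sigma+\eta^2)^{-1}\Sigma^{1/2}c\rangle$. The residual is $\eta^2(\hat\Sigma+\eta^2)^{-1}\Sigma^{1/2}c$. Its norm is at most $\eta\|(\hat\Sigma+\eta^2)^{-1/2}\Sigma^{1/2}\|\,\|c\|\le\sqrt2\,\eta\|c\|$.
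\end{proof}

\begin{prop}[Gaussian weights: upper bound]\label{prop:up}
Let $\lambda_i=\lambda:=\sqrt L\log L$ in \eqref{eq:rff}. For all $r,\epsilon>0$ there are $c,C>0$ such that the following holds for all large $M$ and all $m$. With probability at least $1-\exp(-M^c)$, some linear map $\cA$ into the complex span of $B_1,\dots,B_M$ satisfies
\[
\sup_\sU|f-\cA f|\le C(M^{-\rho+\epsilon}+m^{-s+\epsilon})\qquad\text{for all } f\in\sH(\sU,r).
\]
\end{prop}

\begin{proof}
Fix a small $\delta>0$ with $q:=1/(\tau-2\delta)<2$, and fix $p\ge2$ with $p/(p-1)\le1+\delta$. We will then choose $l_0$ large, and finally $M$ large. As before, we may assume that $m$ exceeds a fixed threshold.

Put $z_l=\Pi_lI_mu$. We complete the last level with zero coefficients and dummy weights. By \eqref{eq:bern} and \eqref{eq:jack}, $z$ is admissible with $\sigma=ds-\delta$, and its head is $h=(\hat u_j)_{j\le D_0}$. By \eqref{eq:lip} and \eqref{eq:jack}, it suffices to approximate $f(I_mu)$. With $D=\lfloor\sqrt L\rfloor$, define
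\[
\vartheta_j=j^{-a}\cdot\begin{cases}1,&j\le D_0,\\ \sqrt L,&D_0<j\le D,\\ \lambda,&j>D,\end{cases}
\qquad x_j=\vartheta_j\hat u_j .
\]

(a) \emph{Expansion of the target.} Apply Proposition~\ref{prop:hol}(i) with $\Phi(h)=\exp(\frac12\sum_{j\le D_0}x_j^2)$ and $k=\lceil s\log_2M\rceil$. Since $\Phi\ge1$ on real heads,
\begin{equation}\label{eq:target}
f(I_mu)=\sum_{\xi\in\Xi}e^{\ii\xi\cdot h-|x|^2/2}\,G_\xi(z')+O(M^{-s}),\qquad
G_\xi=\exp\Big(\frac12\sum_{j>D_0}x_j^2\Big)f_\xi ,
\end{equation}
where $|\Xi|\le CL^{D_0}$ and $|\xi|\le CL$. On $\sP$ we have $\|z_l\|_{L^2}\le2^{1-\delta l}$, so
\[
\sum_{j>D_0}|x_j|^2\le C\big(L\,2^{-2\delta l_0}+\lambda^2D^{-2\delta/d}\big)\le\delta L
\]
for large $l_0$ and $M$; this $C$ does not depend on $l_0$. Hence $|G_\xi|\le KM^\delta$ on $\sP$. Define $\Theta$ by $2^{d\Theta}=M^{2\tau/(2\tau+1)}$, so that $\Theta\le2L$. Proposition~\ref{prop:hol}(ii) gives, on admissible tails,
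\begin{equation}\label{eq:trunc}
|G_\xi-G_\xi^\Theta|\le CM^\delta2^{-(ds-4\delta)\Theta}\le CM^{-\rho+5\delta}.
\end{equation}

(b) \emph{Size of the coefficients.} For a polynomial $G=\sum_\nu c_\nu x^\nu/\sqrt{\nu!}$, put $\|G\|_*=\|c\|_{\ell^2}$. Then $\|G\|_*^2=\E|G(\zeta)|^2$, where the $\zeta_j$ are independent standard complex Gaussians. Substituting $x=\zeta$ turns the tail blocks $z_l$ into independent random polynomials $Z_l=\sum_{j\in\text{level } l}\zeta_je_j/\vartheta_j$. Each point value of $Z_l$ is complex Gaussian with variance at most $v_l=C2^{dl(1+2a)}/L$.

By \eqref{eq:bern}, $\E\|Z_l\|_\infty^{2(n+l)}\le C2^{dl}(n+l)!\,(4v_l)^{n+l}$. If $n\ge1$ and $ln\le\Theta$, then $n+l\le4L$, and Jensen's inequality gives
\[
\E\|Z_l\|^{2n}\le\big(C2^{2\gamma l}(n+l)v_l\big)^n\le\big(C2^{dl(\tau-s+1/2)}\big)^{2n}.
\]
The last constant does not depend on $l_0$, so we may assume that it is at most $2^{\delta l_0}$. By \eqref{eq:cauchy} and independence, $\|(G_\xi)_\bn\|_*\le KM^\delta2^{(d(\tau-s+1/2)+2\delta)[\bn]}$ for $[\bn]\le\Theta$. Summing with \eqref{eq:part}, we obtain
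\begin{equation}\label{eq:fock}
\|G_\xi^\Theta\|_*\le CM^\delta2^{(d(\tau-s+1/2)+3\delta)\Theta}\le CM^{\tau-\rho+4\delta}.
\end{equation}

(c) \emph{Neurons from an auxiliary distribution.} Fix $\xi\in\Xi$, and extend it by zeros. Let $\mathbb Q_\xi$ be the distribution of the weights $\omega_j=\xi_j+\vartheta_jg_j$. The Hermite generating function gives
\[
\cos(b+\omega\cdot\hat u)=\sum_\nu h_\nu(g)\big(\cos b\,\operatorname{Re}E_\nu-\sin b\,\operatorname{Im}E_\nu\big),\qquad
E_\nu=e^{\ii\xi\cdot h-|x|^2/2}\frac{(\ii x)^\nu}{\sqrt{\nu!}} .
\]
By \eqref{eq:jack}, the numbers $A_j=C\vartheta_jj^{-\alpha/d+\delta}$ satisfy $\sum_jx_j^2/A_j^2\le1/2$ on $\sU$, with $C$ independent of $l_0$. Use the orthonormal system formed by $\sqrt2h_\nu(g)\cos b$ and $-\sqrt2h_\nu(g)\sin b$, and give both functions the weight $w_\nu=A^\nu/\sqrt{\nu!}$. Then $\sqrt2\cos(b+\omega\cdot\hat u)=\langle\Psi,\psi(u)\rangle$, where
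\[
\psi(u)=\big(\operatorname{Re}E_\nu/w_\nu,\ \operatorname{Im}E_\nu/w_\nu\big)_\nu,\qquad
\|\psi(u)\|_{\ell^2}^2\le\prod_j(1-x_j^2/A_j^2)^{-1}\le2 .
\]

For $t\ge0$ we have $\sum_nt^n/(n!)^{q/2}\le\exp(C(t+t^{2/q}))$. Indeed, for $t\le1$ the sum is at most $1+Ct$, and for $t\ge1$ its $n$th term is at most $2^{-n}\exp((2t)^{2/q})$. By hypercontractivity, the sum in the hypothesis of Proposition~\ref{prop:ridge} is therefore at most $4\exp(C\sum_j(A_j^q+A_j^2))$. Moreover,
\[
\sum_jA_j^q\le C\lambda^q=o(L),\qquad
\sum_jA_j^2\le C\big(1+LD_0^{1-2(\tau-\delta)}+\lambda^2D^{1-2(\tau-\delta)}\big).
\]
These constants are again independent of $l_0$. For large $l_0$ and $M$, we may thus take $S=M^\delta$.

Choose $\eta=M^{-(1-5\delta)/q}$. Then $J\le16M^{1-3\delta}$, so $n=\lfloor M^{1-2\delta}\rfloor$ samples suffice in Proposition~\ref{prop:ridge}. Pair its conclusion with $\psi(u)$, and extend it to complex coefficients by linearity. With probability at least $1/2$, a group of $n$ neurons from $\mathbb Q_\xi$ then approximates
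\begin{equation}\label{eq:local}
e^{\ii\xi\cdot h-|x|^2/2}G(x)\quad\text{within }\ 3\eta\|G\|_*\ \text{ on }\sU,
\end{equation}
for all polynomials $G$, and linearly in $G$.

(d) \emph{The actual sample contains such groups.} The distribution of the weights in \eqref{eq:rff} differs from $\mathbb Q_\xi$ only in the first $D$ coordinates. Use the identity $\sup_t\{t^2/\lambda^2-(t-t_0)^2\}=t_0^2/(\lambda^2-1)$. It shows that the density of $\mathbb Q_\xi$ with respect to the actual distribution is at most
\[
\lambda^D\exp(CL^2/\lambda^2)\le M^\delta .
\]
The actual distribution is therefore a mixture in which $\mathbb Q_\xi$ has weight $M^{-\delta}$. By Chernoff's bound, at least $M^{1-\delta}/2$ neurons come from this component, except with probability $\exp(-M^{1-\delta}/8)$. They form at least $M^\delta/4$ independent groups of size $n$. A union bound over $\Xi$ shows that \eqref{eq:local} is available for every $\xi$, with probability at least $1-\exp(-M^c)$.

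Define $\cA f$ by applying \eqref{eq:local} to each $G_\xi^\Theta$ and summing. We have $\eta=M^{-\tau+O(\delta)}$. By \eqref{eq:target}, \eqref{eq:trunc} and \eqref{eq:fock}, the error is at most $CL^{D_0}M^{-\rho+O(\delta)}$. Taking $\delta$ small completes the proof.
\end{proof}

\subsubsection{The lower bound and the exact exponent}

Gaussian neurons also respond to fine scales of the input on which the target does not depend. We use these scales to construct an input that the neurons cannot distinguish from a signed average of coarse inputs.

\begin{prop}[Gaussian weights: lower bound]\label{prop:low}
Let $r,\epsilon>0$. For each large $M$ there is $f\in\sH(\sU,r)$, real on $\sU$, such that the features \eqref{eq:rff} satisfy
\[
\inf_{c_1,\dots,c_M}\ \sup_\sU\Big|f-\sum_ic_iB_i\Big|\ge M^{-\rho-\epsilon}
\]
with probability $1-o(1)$. This holds uniformly over $m\ge5M$ and over all bandwidths $\lambda_1,\dots,\lambda_M>0$ chosen independently of $(g_{ij})$.
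\end{prop}

\begin{proof}
We condition on the bandwidths. Fix an odd $k\ge3$ and $0<\delta<1/(2\tau+1)$. Put
\[
n=\big\lceil M^{(2\tau/(2\tau+1)+\delta)/k}\big\rceil,\qquad Q=n^k,\qquad D=\lceil L^2\rceil .
\]
For large $M$, the following index sets are disjoint:
\[
J_0=\{1,\dots,D\},\qquad J_p=\{pn+1,\dots,(p+1)n\}\quad(1\le p\le k),\qquad J_*=\{M+1,\dots,5M\}.
\]
All inputs constructed below lie in $\spn(e_1,\dots,e_{5M})$, so $I_m$ reproduces them.

(a) \emph{The target.} There is a choice of signs for which the $k$-linear form
\[
P(x)=\sum_{j_1\in J_1,\dots,j_k\in J_k}\pm\,x_{j_1}\cdots x_{j_k}
\]
is bounded by $C\sqrt n$ on the product of the complex Euclidean unit balls. This is the Kahane--Salem--Zygmund argument \cite{Kah}. For random signs and fixed real unit vectors, Hoeffding's inequality gives the tail bound $2e^{-t^2/2}$. A union bound over a product of $1/(2k)$-nets, of size $C^n$, proves the real case. The complex case costs a factor $2^k$.

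By Parseval's identity, $\sum_{j\in J_p}|\langle u,e_j\rangle|^2\le Cn^{-2\gamma/d}$ on $\sU_r$. Hence
\[
f(u)=c\,n^{-1/2}Q^{\gamma/d}P\big((\langle u,e_j\rangle)_j\big)
\]
belongs to $\sH(\sU,r)$. The functional $f$ is odd and $\sU=-\sU$. Replacing a network by its odd part therefore does not increase its error. That odd part is a combination of the functions $S_i(u)=\sin(\sum_j\omega_{ij}\hat u_j)$.

(b) \emph{A signed average that detects $f$.} With independent random signs $x_j$, put
\[
v=\kappa_0\sum_{j\in J_0}x_je_j+\kappa\sum_{j\in J_1\cup\dots\cup J_k}x_je_j,\qquad
\kappa_0=cD^{-1-\alpha/d},\quad\kappa=n^{-\alpha/d-1/2}/L .
\]
By \eqref{eq:bern}, the first term lies in $\sU/2$ when $c$ is small. By \eqref{eq:bern} and Hoeffding's inequality, so does the second, except with probability $e^{-cL^2}$. Define
\[
\mu(\phi)=Q^{-1/2}\,\E_x\big[P(x)\phi(v)\mathbf 1_{\{v\in\sU\}}\big].
\]
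Since $\E P(x)^2=Q$, we have $|\mu(\phi)|\le\sup_\sU|\phi|$. By the Cauchy--Schwarz inequality, removing the indicator changes $\mu(\phi)$ by at most $e^{-cL^2}\max_x|\phi(v)|$. In particular,
\begin{equation}\label{eq:detect}
\mu(f)\ge c\,n^{-1/2}Q^{\gamma/d}\kappa^kQ^{1/2}=c\,L^{-k}Q^{-s-1/(2k)} .
\end{equation}

(c) \emph{The neurons barely detect $\mu$.} Let $y_i=\mu(S_i)\in[-1,1]$, and let $\tilde y_i$ be the same quantity without the indicator. Averaging over $x$ writes $Q^{1/2}\tilde y_i$ as a signed sum, over the $Q$ tuples $\bm j=(j_1,\dots,j_k)$, of the products
\[
\prod_{j\in\bm j}\sin(\kappa\omega_{ij})\prod_{j\in(J_1\cup\dots\cup J_k)\setminus\bm j}\cos(\kappa\omega_{ij})\prod_{j\in J_0}\cos(\kappa_0\omega_{ij}).
\]
These products are orthogonal, because the weights are independent and symmetric. Thus
\[
\E\tilde y_i^2\le\min\{1,\lambda_i^{2k}Q^{-2\tau-1}\}\,\Big(\frac{1+\exp(-2\kappa_0^2\lambda_i^2D^{-2a})}2\Big)^D .
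\]
If $\lambda_i\le D^a/\kappa_0$, then $\lambda_i\le L^C$, and we use the first factor. Otherwise $\lambda_i\ge1$, and the second factor is at most $(3/4)^{L^2}$. In both cases, $\E(\tilde y_i/\lambda_i)^2\le L^CQ^{-2\tau-1}$. The same bound holds for $y_i$, since $|S_i(v)|\le\lambda_i\sum_{j\le M}|g_{ij}|$.

Put $t_i=\arcsin(y_i)/\lambda_i$. By Markov's inequality, with probability at least $1-1/L$,
\begin{equation}\label{eq:t}
|t|^2\le L^CMQ^{-2\tau-1}\le L^CM^{1-2\tau-2\delta}.
\end{equation}

(d) \emph{One fine-scale input imitates $\mu$.} The $M\times4M$ matrix $\Gamma=(g_{ij})_{i\le M,\,j\in J_*}$ is independent of $t$. Set
\[
\zeta=\Gamma^T(\Gamma\Gamma^T)^{-1}t,\qquad v_*=\sum_{j\in J_*}j^a\zeta_je_j .
\]
Then $S_i(v_*)=\sin(\lambda_it_i)=y_i$ for every $i$, and $f(v_*)=0$.

With probability $1-o(1)$, we have $|\zeta|\le2|t|/\sqrt M$. By rotation invariance, the direction of $\zeta$ is uniform on the sphere, given $t\ne0$. Each point value of $v_*$ is the inner product of $\zeta$ with a fixed vector of length at most $CM^{a+1/2}$. Concentration on the sphere, a union bound over $\mathsf G_{5M}$ and \eqref{eq:t} give, with probability $1-o(1)$,
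\[
\|v_*\|_\infty\le CLM^a|\zeta|\le L^CM^{-\alpha/d-\delta}.
\]
By \eqref{eq:bern}, $v_*\in\sU$ for large $M$.

The linear form $\phi\mapsto\mu(\phi)-\phi(v_*)$ has norm at most $2$ on $\sC(\sU)$, vanishes on every $S_i$, and takes the value $\mu(f)$ at $f$. The error is therefore at least $\mu(f)/2$. By \eqref{eq:detect}, this exceeds $M^{-\rho-\epsilon}$ for large $M$, provided that $k$ is large and $\delta$ is small.
\end{proof}

\begin{theorem}[Exact exponent of Gaussian RandONets]\label{thm:gauss}
In the periodic setting, let the branch be given by \eqref{eq:rff}, with $\tau>1/2$ and $\rho$ as in \eqref{eq:rho}. Let $r,\beta,\epsilon>0$.
\begin{enumerate}
\item[(a)] Take $\lambda_i=\sqrt{\log M}\,\log\log M$. For almost every trunk sample from Definition~\ref{def:law}, there are $c,C>0$ such that, for all large $M$ and all $N,m$, with probability at least $1-\exp(-M^c)$,
\[
\sup_{\cF\in\sH^\beta(\sU,r)}\cE_{M,N,m}(\cF)\le C\big(M^{-\rho+\epsilon}+N^{-\beta/d'+\epsilon}+m^{-s+\epsilon}\big).
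\]
\item[(b)] For any bandwidths independent of $(g_{ij})$, any trunk and any $m\ge5M$, the same supremum is at least $M^{-\rho-\epsilon}$, with probability tending to one as $M\to\infty$.
\end{enumerate}
In particular, for isotropic weights and $\sX=\sC(\sK_1)$, the exact exponent in $M$ is $2s^2/(2s+1)$, where $s=\alpha/d>1/2$.
\end{theorem}

\begin{proof}
For (a), repeat the proof of Theorem~\ref{thm:main}(b) with the linear map of Proposition~\ref{prop:up}. For (b), take $\cF(u)(\bm y)=f(u)$, with $f$ from Proposition~\ref{prop:low}, and fix $\bm y$. For $a=\gamma=0$, we have $\tau=s$.
\end{proof}

\section{Application to benchmark operators}\label{sec:cases}

We check the hypotheses for the operators studied numerically in \cite{FKSY}, with inputs in the unit ball of $\Lip^\alpha$. Each operator belongs to a class $\sH^\beta(\sU,r)$ after division by a constant. The lower bounds above concern the whole class, so an individual operator may be approximated faster.

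\subsection{Case study 1: the antiderivative and the forced pendulum}

Take $\sX=\sC([0,1])$ with Chebyshev interpolation, which has every rate below $\alpha$. The antiderivative is bounded and linear, with $\beta=\alpha+1$.

For the pendulum $v''=-k\sin v+u$, with $v(0)=v'(0)=0$, every real input has a solution on $[0,1]$. The linearized problem is an invertible Volterra equation. The implicit function theorem therefore extends $u\mapsto v$ holomorphically near each real input. The extensions agree by uniqueness, and compactness of $\sU$ gives a common radius and bound. The equation itself gives $\beta=\alpha+2$. For both operators, Theorem~\ref{thm:main} yields
\[
\cE_{M,N,m}=O\big(M^{-\alpha+\epsilon}+N^{-\beta+\epsilon}+m^{-\alpha+\epsilon}\big)\quad\text{almost surely}.
\]

\subsection{Case study 2: evolution operators of PDEs}

Consider the periodic, one-dimensional versions of the linear diffusion--advection--reaction operator, the Burgers operator $\nu u_{xx}-uu_x$ and the Allen--Cahn operator $\nu u_{xx}+u-u^3$. They are continuous polynomials from $\sC^2$ to $\sC$. For $\alpha>2$, the periodic setting applies with $\gamma=2$ and $s=\beta=\alpha-2$. The branch exponent is $\alpha-2$ for the multiscale distribution and $2\alpha(\alpha-2)/(2\alpha+1)$ for isotropic Gaussian weights. At $\alpha=4$, these are $2$ and $16/9$, compared with the Monte Carlo exponent $1/2$.

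\section{Conclusions}\label{sec:concl}

We have turned the universal approximation theorem for RandONets into a quantitative statement with optimal exponents. One distribution of hidden weights gives universality for continuous operators. For holomorphic operators on H\"older balls, it also matches the exponents of the best frozen features in the branch width, the trunk width and the number of sensors. For Gaussian random Fourier branches, the optimal exponent $s$ is reduced by exactly the factor $2\tau/(2\tau+1)$. This factor tends to one as the weight field becomes smoother.

The results have some limits. They concern approximation in exact arithmetic, and do not address estimation of $W$ from data. The scales $t_j$ and $t_j'$ in Definition~\ref{def:law} are not explicit, and the output weights they require may be very large; the Gaussian branch of Theorem~\ref{thm:gauss} is explicit. We have not determined the subpolynomial factors hidden in $\epsilon$. Finally, the Gaussian lower bound assumes $m\ge5M$, and we do not know the best exponent when a coarser sensor grid is tuned to $M$.

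\begin{thebibliography}{99}
\small
\bibitem{ADM} B. Adcock, N. Dexter, S. Moraga. Optimal deep learning of holomorphic operators between Banach spaces. arXiv:2406.13928, 2024.
\bibitem{Bach} F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{dBR} C. de Boor, A. Ron. On multivariate polynomial interpolation. \emph{Constr. Approx.} 6, 1990.
\bibitem{CC} T. Chen, H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. \emph{IEEE Trans. Neural Netw.} 6, 1995.
\bibitem{CD} A. Cohen, R. DeVore. Kolmogorov widths under holomorphic mappings. \emph{IMA J. Numer. Anal.} 36, 2016.
\bibitem{DS} K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 2001.
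\bibitem{Fab} G. Fabiani. Random projection neural networks of best approximation: convergence theory and practical applications. arXiv preprint, 2024.
\bibitem{FKSY} G. Fabiani, I. G. Kevrekidis, C. Siettos, A. N. Yannacopoulos. RandONet: Shallow-networks with random projections for learning linear and nonlinear operators. arXiv:2406.05470, 2024.
\bibitem{FW} Z. Fu, Y. Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797, 2026.
\bibitem{HSZ} L. Herrmann, C. Schwab, J. Zech. Neural and spectral operator surrogates: unified construction and expression rate bounds. arXiv:2207.04950, 2022.
\bibitem{Hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{Kah} J.-P. Kahane. \emph{Some Random Series of Functions}, 2nd ed. Cambridge University Press, 1985.
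\bibitem{LN} S. Lanthaler, N. H. Nelsen. Error bounds for learning with vector-valued random features. arXiv:2305.17170, 2023.
\bibitem{LS} S. Lanthaler, A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.
\bibitem{LZ} Y. Li, G. Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581, 2026.
\bibitem{LNS} C. Liao, D. Needell, H. Schaeffer. Cauchy random features for operator learning in Sobolev space. arXiv:2503.00300, 2025.
\bibitem{Lu} L. Lu, P. Jin, G. Pang, Z. Zhang, G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nat. Mach. Intell.} 3, 2021.
\bibitem{Mha} H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.} 8, 1996.
\bibitem{MY} P. Ming, H. Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.
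\bibitem{NS} A. Neufeld, P. Schmocker. Universal approximation property of Banach space-valued random feature models including random neural networks. arXiv:2312.08410, 2023.
\bibitem{NM} M. Nguyen, N. M\"ucke. Random features for operator-valued kernels: bridging kernel methods and neural operators. arXiv:2603.00971, 2026.
\bibitem{Pin} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numer.} 8, 1999.
\bibitem{RR} A. Rahimi, B. Recht. Uniform approximation of functions with random bases. \emph{46th Allerton Conference}, 2008.
\bibitem{SWZ} C. Schwab, J. Westermann, J. Zech. Operator surrogates. arXiv:2610.18210, 2026.
\bibitem{Son} S. Sonoda, L. Galimberti, Y. Xu, I. Ishikawa, M. Ikeda. Constructive universal approximation by infinite-dimensional neural networks via Gaussian-weighted ridgelet transform. arXiv:2610.24293, 2026.
\bibitem{Tim} A. F. Timan. \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon, 1963.
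\bibitem{Tropp} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\end{thebibliography}

\end{document}
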